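\documentclass[onecolumn,aps]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Learning Curve of Random Quantum Circuits:\\ Sample-Supported Expressibility for Typical States at High and Low Fidelity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A state prepared by $G$ two-qubit gates can be learned to trace distance $\eps$ from $\widetilde{O}(G/\eps^2)$ copies, and specially constructed circuits need about this many. This does not say how many copies a typical state of a given ansatz needs, or what can be learned from fewer. We answer both questions for random circuits. Let $F(M)$ be the best mean fidelity with which a collective measurement on $M$ copies can reconstruct the output of an $n$-qubit brickwork circuit with $G$ Haar-random gates. For every $n$, every depth and every $M$, we prove that $-\ln F(M)$ equals $\min\{G/M,\,2^n/M,\,n\}$ within a factor $O(\ln(M+1))$. The same holds for every sufficiently deep, regularly connected architecture. The achievability is universal: any $K$ pure states can be learned from $M$ copies with mean fidelity $K^{-1/(M+1)}$. The converse is exponentially strong, and it holds far beyond the number of copies at which the circuit stops being a design. Thus $M$ copies support $G\simeq M\ln(1/F)$ random gates, for fidelities ranging from nearly one to nearly exponentially small. We also show that every circuit with at most $cG/\ln G$ gates has fidelity only $\exp[-\Omega(n/\ln L)]$ with a typical brickwork state of depth $L$.
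\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

In quantum machine learning, the expressibility of a parameterized circuit is usually assessed by drawing its parameters at random~\cite{sim}. Its statistical cost is usually assessed through the hardest states that any circuit of the same size can prepare. A rule that weighs expressibility against the sample budget describes an actual ansatz only if typical states are about as costly as the hardest ones.

The worst case is well understood. Zhao \emph{et al.}~\cite{zhao} showed that learning all $G$-gate states to trace distance $\eps$ takes $\widetilde{\Theta}(\min\{G,2^n\}/\eps^2)$ copies. Bang, Cho and Jae~\cite{bang} developed this scale into a design rule, the sample-supported expressibility law $G\simeq M\eps^2$. The lower bound behind the rule spends all $G$ gates on an arbitrary state of about $\log G$ qubits. As those authors point out, other states may be much easier, and a given ansatz may have far less capacity than its gate count suggests. The rule also leaves the unsupported regime undescribed. When $M\ll G$, it allows the attainable fidelity to be anything between a constant and $2^{-n}$.

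Here we determine, up to one logarithm in the exponent, the whole learning curve of a typical circuit state. Our first main result is an Occam bound that remains informative below the learning threshold. For any $K$ pure states, $M$ copies give mean fidelity at least $K^{-1/(M+1)}$, and for $G$-gate circuits they give $\exp[-\widetilde{O}(G/M)]$. Our second and central result is that random circuits saturate this bound. For a Haar-random brickwork circuit with depth $L$ and $G\le2^n$ gates, the optimal mean fidelity obeys
\begin{eqnarray}
\exp\left[-\frac{15\,G\ln(M+2)}{M}\right]\le F(M)\le\exp\left[-\frac{cG}{M}\right]
\qquad\text{for all } M\ge L\ln(L+1),
\label{eq:intro}
\end{eqnarray}
where $c>0$ is universal. For smaller $M$, the fidelity is at most $\exp[-cn/\ln(L+1)]$. When $M\gg G$, Eq.~\eqref{eq:intro} gives the law $G\simeq M\eps^2$ for typical states. When $M\ll G$, it says that every further $M$ gates cost roughly a constant factor in fidelity. Our third result is that a substantially smaller ansatz cannot even weakly approximate such a state.

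Unitary designs, the standard tool for random circuits, cannot give Eq.~\eqref{eq:intro}. A circuit of subexponential depth $L$ imitates a Haar-random state for at most $\widetilde{O}(L)$ copies, whereas the learning threshold lies at $G\simeq nL$ copies. We instead hide small random rotations in the gates and study the response of the state to many of them at once. Only second moments of the circuit are needed.

\section{Typical circuit-generated quantum data}\label{sec:data}

All results are information-theoretic. The learner may use any collective measurement and unlimited computation. The letters $c$ and $C$ denote positive constants that may change from line to line, and they are universal unless a dependence is stated.

\subsection{Random circuit ensembles}

An \emph{architecture} of depth $L$ on $n\ge2$ qubits is a sequence of $L$ layers, each a set of disjoint qubit pairs. The total number of pairs is the gate count $G$, so $G\le nL/2$. The architecture is \emph{$\ell$-connected} if the pairs in any $\ell$ consecutive layers form a connected graph on all $n$ qubits.

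The \emph{brickwork} architecture uses the pairs $(1,2),(3,4),\ldots$ in odd layers and $(2,3),(4,5),\ldots$ in even layers. It is $2$-connected and has $G\ge nL/4$. The usual circuits on $d$-dimensional lattices are $2d$-connected.

The \emph{random circuit state} of an architecture is $\ket{\psi}=\hat{U}\ket{0^n}$, where the gates of $\hat{U}$ are independent and Haar distributed on $U(4)$. The learner knows the architecture.

\subsection{Learning curve and approximation curve}

A learner measures $\ket{\psi}^{\otimes M}$ and outputs a classical description of an arbitrary unit vector $\ket{\phi}$. For a given distribution of $\ket{\psi}$, define
\begin{eqnarray}
F(M):=\sup_{\rm learners}\E\,|\braket{\phi}{\psi}|^2,
\qquad
\lambda(M):=-\ln F(M).
\end{eqnarray}
We call the nonincreasing function $\lambda$ the \emph{learning curve}. The trace distance of pure states satisfies $D^2=1-|\braket{\phi}{\psi}|^2$, so $1-F(M)$ is the least mean squared trace-distance error. The mean fidelity depends only on the learner's measure-and-prepare channel. We may therefore assume finitely many outcomes, and mixed outputs give no advantage.

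For a Haar-random state in dimension $d$,
\begin{eqnarray}
F(M)=\frac{M+1}{M+d},
\label{eq:haar}
\end{eqnarray}
and a covariant learner attains this mean fidelity on every input~\cite{hayashi}.

Let $\cS_{n,G}$ be the set of states prepared from $\ket{0^n}$ by at most $G$ arbitrary two-qubit gates on arbitrary pairs. The \emph{approximation curve} of Ref.~\cite{bang} is the trace distance $d_G(\psi)$ from $\psi$ to $\cS_{n,G}$, viewed as a function of $G$. Thus
\begin{eqnarray}
1-d_G(\psi)^2=\max_{\chi\in\cS_{n,G}}|\braket{\chi}{\psi}|^2.
\end{eqnarray}

\section{Quantum Occam learning at every fidelity}\label{sec:occam}

Hypothesis selection among $K$ candidates gives no guarantee until $M$ is of order $\ln K$. The following bound has no such threshold.

\begin{theorem}[Occam bound at every fidelity]\label{thm:occam}
Let $\cC$ be a compact set of pure states in a finite-dimensional space, and let $N_t$ be the dimension of the span of $\{\ket{\psi}^{\otimes t}:\psi\in\cC\}$. For every distribution on $\cC$ and every $M\ge0$,
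\begin{eqnarray}
\sum_{t=0}^{M}\lambda(t)\le\ln N_{M+1}.
\label{eq:sum-rule}
\end{eqnarray}
Moreover, a single learner using $M$ copies has mean fidelity at least $N_{M+1}^{-1/(M+1)}$ on every $\psi\in\cC$. If $\cC$ has $K$ elements, this is at least $K^{-1/(M+1)}$.
\end{theorem}

\begin{proof}---Let $\mu$ be the distribution, let $\hat{\rho}_t=\E\,\proj{\psi}^{\otimes t}$, and let $H_t$ be the von Neumann entropy of $\hat{\rho}_t$, with $H_0=0$. On $t$ copies, perform the pretty good measurement
\begin{eqnarray}
\hat{\rho}_t^{-1/2}\,\proj{\phi}^{\otimes t}\,\hat{\rho}_t^{-1/2}\,\mu(d\phi),
\end{eqnarray}
with inverses taken on the support, and output $\phi$. Put $\hat{\tau}=\hat{\rho}_t\otimes\hat{I}$. Averaging over $\psi$ and $\phi$ shows that the mean fidelity is $\Tr[\hat{\rho}_{t+1}\hat{\tau}^{-1/2}\hat{\rho}_{t+1}\hat{\tau}^{-1/2}]$.

The logarithm of this quantity is the sandwiched R\'enyi divergence of order two, which is at least the relative entropy~\cite{renyi}. Hence
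\begin{eqnarray}
-\lambda(t)\ge\Tr\hat{\rho}_{t+1}(\ln\hat{\rho}_{t+1}-\ln\hat{\tau})=H_t-H_{t+1}.
\end{eqnarray}
Summing over $t$ and using $H_{M+1}\le\ln N_{M+1}$ gives Eq.~\eqref{eq:sum-rule}. Since $\lambda$ is nonincreasing, $F(M)\ge N_{M+1}^{-1/(M+1)}$ for every $\mu$.

The mean fidelity is bilinear in $\hat{\rho}_{M+1}$ and the measure-and-prepare channel. Both range over finite-dimensional compact convex sets, so the minimax theorem gives one learner that works for all inputs.
\end{proof}

The exponent $1/(M+1)$ is sharp for each fixed $M$. Draw $K=O(N\ln N)$ Haar states in dimension $d$, where $N=\binom{d+M}{M+1}$. By the matrix Chernoff bound~\cite{tropp}, with positive probability their moment $\hat{\rho}_{M+1}$ is at most twice the Haar moment. Equation~\eqref{eq:haar} then gives $F(M)\le2(M+1)/d\le K^{-1/(M+1)+o(1)}$ as $d\to\infty$.

\begin{corollary}[Circuit states]\label{cor:occam}
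For any architecture with $G$ gates and any distribution of the gates,
\begin{eqnarray}
(M+1)\lambda(M)\le\sum_{t=0}^{M}\lambda(t)\le15\,G\ln(M+2).
\label{eq:circuit-sum}
\end{eqnarray}
A single learner has mean fidelity at least $\exp\{-G[15\ln(M+2)+2\ln n]/(M+1)\}$ on every state in $\cS_{n,G}$.
\end{corollary}

\begin{proof}---The vector $\ket{\psi}^{\otimes t}$ is a homogeneous polynomial of degree $t$ in the $16$ entries of each gate. Thus $N_t\le\binom{t+15}{15}^G\le(t+1)^{15G}$ for a fixed architecture. For $\cS_{n,G}$, multiply by the number of layouts, which is at most $n^{2G}$.
\end{proof}

\section{Random circuits and sample-supported expressibility}\label{sec:random}

We now show that no learner does much better on a random circuit. The plan is to find about $G/M$ groups of gates and to charge a constant factor in fidelity to each. The difficulty is that the groups act one after another on the same qubits, so the state does not factorize over them.

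\subsection{Hidden rotations and resolved cells}

A \emph{site} is an output leg of a gate, that is, a pair $a=(v,t)$ such that a gate in layer $t$ acts on qubit $v$. Fix a set of $N$ sites. A \emph{skeleton} consists of independent Haar gates together with an independent, uniformly random Pauli matrix $\hat{P}_a\in\{\hat{X},\hat{Y},\hat{Z}\}$ at each chosen site.

Draw uniform signs $g\in\{\pm1\}^N$, and let $\ket{\psi(g)}$ be the output of the skeleton with $e^{i\sigma g_a\hat{P}_a}$ inserted at each site $a$. Each rotation can be absorbed into its gate. By Haar invariance, $\psi(g)$ is distributed exactly as the random circuit state, for any angle $\sigma\in[0,\pi/2]$.

Write $q=\sin^2\sigma$ and $g^S=\prod_{a\in S}g_a$. Let $\ket{\psi_S}$ be the unit vector produced by the skeleton with $i\hat{P}_a$ inserted at the sites $a\in S$ only. Expanding the rotations gives the Fourier series
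\begin{eqnarray}
\ket{\psi(g)}=\sum_S\sqrt{q^{|S|}(1-q)^{N-|S|}}\;g^S\ket{\psi_S}.
\label{eq:fourier}
\end{eqnarray}
By Parseval's identity, the part of this sum over any family $\mathcal{F}$ has mean squared norm $\Pr[S\in\mathcal{F}]$, where $S$ contains each site independently with probability $q$.

\emph{Cells} of size $b$ are disjoint sets $B_1,\ldots,B_m$ of $b$ sites each. For $A\subseteq\{1,\ldots,m\}$, let $\cT_A$ be the family of sets consisting of exactly one site from each $B_i$ with $i\in A$. Put
\begin{eqnarray}
\hat{\Gamma}_A:=\sum_{S\in\cT_A}\proj{\psi_S}.
\end{eqnarray}
We call the cells \emph{$\Lambda_0$-resolved} if, on average over the skeleton,
\begin{eqnarray}
\E\Tr\hat{\Gamma}_A^2\le(\Lambda_0b)^{|A|}\qquad\text{for every nonempty }A.
\label{eq:resolved}
\end{eqnarray}
Orthonormal vectors $\psi_S$ would give $\Lambda_0=1$.

\begin{lemma}[Random circuits contain resolved cells]\label{lem:cells}
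Consider an $\ell$-connected architecture and a set $V$ of $w$ qubits. Let $m,b\ge1$ be integers with
\begin{eqnarray}
m\ell\left(\frac{b}{w}+8\ln(2b)\right)\le L,
\qquad
b^m\le2^n.
\label{eq:fit}
\end{eqnarray}
Then there are $m$ cells of size $b$, with all sites on qubits of $V$, that are $25\ell$-resolved.
\end{lemma}

\begin{proof}[Proof sketch]---We stack the cells in time and separate them by $O(\ell\ln b)$ layers. The second moment then evolves by one transfer map per cell. In a suitable weighted norm this map has size $O(\ell b)$, although it sums $b^2$ terms. Appendix~\ref{app:cells} gives the full proof.
\end{proof}

\subsection{Why every cell costs fidelity}

The next lemma is the core of the argument. It also allows \emph{advice}: a message $z$ from a finite set $\cZ$, chosen by someone who knows all the gates, on which the measurement and the output may depend.

\begin{lemma}[Exponential converse]\label{lem:converse}
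For every $\Lambda_0\ge1$ there is $c_1>0$ with the following property. Suppose that an architecture has $m$ cells of size $b$ that are $\Lambda_0$-resolved. If $1\le M\le c_1b$ and $\ln|\cZ|\le c_1mb$, then every learner with $M$ copies of the random circuit state and advice from $\cZ$ satisfies
\begin{eqnarray}
\E\,|\braket{\phi}{\psi}|^2\le e^{-m/20}.
\end{eqnarray}
\end{lemma}

\begin{proof}[Proof sketch]---Take $q=1/b$. Up to an exponentially small remainder, Eq.~\eqref{eq:fourier} consists of terms in which at least $m/6$ cells contain exactly one site. Inclusion-exclusion reduces these terms to forms that are multilinear in the signs of $j\ge m/6$ cells. By Eq.~\eqref{eq:resolved} and hypercontractivity, such a form has small overlap with any fixed vector, even in a moment of order $b$. The $M$ copies lie close to a subspace whose dimension is too small to defeat this moment bound. See Appendix~\ref{app:converse}.
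\end{proof}

When $M$ exceeds the size of a cell, we use a smaller angle.

\begin{lemma}[High-accuracy converse]\label{lem:local}
For every $\Lambda_0\ge1$ and $0<\delta\le1/2$ there are $c_2,b_0>0$ with the following property. Consider one $\Lambda_0$-resolved cell of size $b\ge b_0$, and let $M\ge1$. For a suitable angle $\sigma$, every learner that receives the skeleton and $M$ copies of $\psi(g)$ satisfies
\begin{eqnarray}
\Pr\left[1-|\braket{\phi}{\psi(g)}|^2\le c_2\min\{1,b/M\}\right]\le\delta.
\end{eqnarray}
\end{lemma}

The proof is in Appendix~\ref{app:local}.

\subsection{Learning-curve theorem}

\begin{theorem}[Learning curve of a random circuit]\label{thm:curve}
(i) For the random brickwork state and all $n\ge2$, $L\ge1$ and $M\ge1$,
\begin{eqnarray}
c\min\left\{\frac{G}{M},\frac{2^n}{M},\frac{n}{\ln(M+1)}\right\}
\le\lambda(M)\le
\min\left\{\frac{15\,G\ln(M+2)}{M},\frac{2^n}{M},n\right\}.
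\label{eq:curve}
\end{eqnarray}
(ii) For every $\ell$-connected architecture with $L\ge16\ell\ln(nL)$, the same upper bound holds, and
\begin{eqnarray}
\lambda(M)\ge c_\ell\min\left\{\frac{G}{M},\frac{2^n}{M},\frac{\min\{n,L\}}{\ln(M+1)}\right\},
\label{eq:curve-general}
\end{eqnarray}
where $c_\ell>0$ depends only on $\ell$.
\end{theorem}

\begin{proof}[Proof sketch]---The upper bound combines Corollary~\ref{cor:occam} with Eq.~\eqref{eq:haar}. For the lower bound, fit as many cells of size $b\simeq M/c_1$ as Lemma~\ref{lem:cells} allows and apply Lemma~\ref{lem:converse}. If none fits, apply Lemma~\ref{lem:local} to one cell that is as large as possible. A brickwork circuit that is wider than it is deep is first split into disjoint light cones. Appendix~\ref{app:assembly} treats all cases.
\end{proof}

The two sides of Eq.~\eqref{eq:curve} differ by a factor $O(\ln(M+1))$. The logarithm in the upper bound is absent at most scales. Indeed, $2^{i-1}\lambda(2^i)\le\sum_{2^{i-1}<t\le2^i}\lambda(t)$, so Eq.~\eqref{eq:circuit-sum} gives
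\begin{eqnarray}
\frac{1}{J}\sum_{i=1}^{J}2^i\lambda(2^i)\le42\,G\qquad\text{for every }J\ge1.
\label{eq:most-scales}
\end{eqnarray}
Hence $\lambda(M)\le420\,G/M$ for at least nine tenths of the budgets $M=2,4,\ldots,2^J$. The rate $G/M$ in the converse is therefore optimal up to a constant.

\subsection{The sample-supported expressibility law for typical states}

\begin{corollary}[Typical-state law]\label{cor:law}
(i) Consider the random brickwork state with $G\le2^n$, and a target fidelity $F$ with $0<\ln(1/F)\le cn/\ln(L+1)$. The least number $M_F$ of copies that gives mean fidelity $F$ satisfies
\begin{eqnarray}
\frac{cG}{\ln(1/F)}\le M_F\le\frac{CG}{\ln(1/F)}\ln\left(\frac{2G}{\ln(1/F)}\right).
\end{eqnarray}
(ii) Fix $\ell$ and $0<\delta\le1/2$, and let $n$ be sufficiently large and $\eps$ sufficiently small. For any architecture as in Theorem~\ref{thm:curve}(ii), a learner that reaches trace distance $\eps$ with probability greater than $\delta$, over the circuit and the measurement, needs
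\begin{eqnarray}
M\ge c_{\ell,\delta}\,\frac{\min\{G,2^n\}}{\eps^2}.
\end{eqnarray}
\end{corollary}

The proof is in Appendix~\ref{app:assembly}. Read as a bound on the gate count, part (i) says
\begin{eqnarray}
G_{\rm supported}=\widetilde{\Theta}\bigl(M\ln(1/F)\bigr).
\label{eq:law}
\end{eqnarray}
Setting $F=1-\eps^2$ recovers the rule of Ref.~\cite{bang}. Part (ii) shows that its cost must be paid even to succeed on one percent of the states of a fixed ansatz. Table~\ref{tab:regimes} lists the regimes.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{10pt}
\begin{tabular}{lll}
\hline\hline
Regime & Sample budget & Optimal mean fidelity\\
\hline
Few copies & $M<L\ln(L+1)$ & $2^{-n}\le F\le\exp[-cn/\ln(L+1)]$\\
Weak learning & $L\ln(L+1)\le M\le G$ & $F=\exp[-\widetilde{\Theta}(G/M)]$\\
Accurate learning & $M\ge G$ & $1-F=\widetilde{\Theta}(G/M)$\\
\hline\hline
\end{tabular}
\caption{Learning a random brickwork state with $G\le2^n$ gates. The tildes hide a factor $O(\ln(M+1))$.}
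\label{tab:regimes}
\end{table}

\subsection{The approximation curve of a typical state}

The description of a short approximating circuit is a form of advice. Lemma~\ref{lem:converse} therefore also controls the approximation curve.

\begin{theorem}[No weak approximation by smaller circuits]\label{thm:approx}
There are constants $c,L_0>0$ such that the random brickwork state of depth $L\ge L_0$ satisfies
\begin{eqnarray}
\E\left[1-d_{G'}(\psi)^2\right]\le4\exp\left(-\frac{cn}{\ln L}\right)
\qquad\text{for all }1\le G'\le\frac{cG}{\ln G}.
\end{eqnarray}
\end{theorem}

\begin{proof}[Proof sketch]---The overlap is linear in each gate of the approximating circuit. A list of $\exp[O(G'\ln G)]$ circuits therefore attains a quarter of the optimal fidelity, however small that fidelity is. We take the best index in this list as advice. See Appendix~\ref{app:assembly}.
\end{proof}

\section{Implications for quantum machine learning}\label{sec:implications}

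\subsection{Ansatz design and model selection}

The worst-case law leaves room for the hope that an ansatz is cheap to learn on most of its states. For the architectures above, Theorem~\ref{thm:curve} rules this out. The converse covers the Bayes-optimal learner, so no regularizer or inductive bias improves on it. Savings must come from a source that is atypical for the ansatz.

Reference~\cite{bang} proposes trading approximation error against estimation error by moving to a smaller circuit class. For a typical brickwork state of subexponential depth, there is almost nothing to trade. The error $d_{G'}$ stays close to one until $G'\simeq G/\ln G$, and it vanishes at $G'=G$. A learner with too few copies does much better by keeping the full model. For example, let $G$ be polynomial in $n$ and let $M\simeq G/\sqrt{n}$. The best circuit with $M$ gates has mean fidelity $\exp[-\Omega(n/\ln n)]$, while the learner of Corollary~\ref{cor:occam} reaches $\exp[-O(\sqrt{n}\ln n)]$.

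\subsection{Unconditional hardness with bounded copies}

Computational hardness of learning random circuit states has been proposed as a basis for cryptography~\cite{fefferman}. Theorem~\ref{thm:curve} locates the number of copies up to which hardness of learning needs no assumption. For brickwork circuits of polynomial size, every learner has mean fidelity $n^{-\omega(1)}$ when $M=o(G/\ln n)$. With $M=G$ copies, an unbounded learner reaches $n^{-O(1)}$.

\subsection{Relation to previous studies}

\emph{Learning.} The lower bounds of Refs.~\cite{zhao,bang} concern the worst case and small trace distance. Work on learning random circuits has addressed running time~\cite{arunachalam} and statistical queries to the output distribution~\cite{nietner}. Exact optimal fidelities are known for families with a transitive symmetry~\cite{hayashi,herasymenko}, which circuit ensembles lack.

\emph{Designs.} Random circuits form approximate designs of order nearly linear in the depth~\cite{bhh,chen,schuster,baer}. For a design of order $M+1$ with constant relative error, $F(M)$ is within a constant factor of the Haar value in Eq.~\eqref{eq:haar}. Where that applies, it is sharper than our bound in the first row of Table~\ref{tab:regimes}. However, for $M\le2^{n/2}$, Corollary~\ref{cor:occam} shows that it can apply only when $M=O(L\ln(L+1))$.

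\emph{Circuit complexity.} Haferkamp \emph{et al.}~\cite{haferkamp} proved linear growth of exact complexity by varying individual gates. Design methods give robust growth with a loss polynomial in $n$~\cite{chen,baer}. The closest work is that of Li~\cite{li}, who bypassed spectral gaps and proved that the constant-error complexity of a random unitary circuit is almost linear in its size. We share with Refs.~\cite{haferkamp,li} the idea of examining a circuit through its individual gates. Our question is different, since high complexity does not by itself force a comparable number of copies. Our main new step is Lemma~\ref{lem:converse}, which multiplies the losses from many cells and so reaches very small fidelities.

\emph{Tools.} The link between pretty good decoding and collision entropy is known~\cite{berta}. Averaging an entropy bound over the sample size goes back to classical statistics~\cite{yang}, and a similar averaging appears for quantum data in Ref.~\cite{copw}. Pretty good measurements are combined with the minimax theorem in Refs.~\cite{harrow,grewal}. Hidden signs are Assouad's device~\cite{tsybakov}. The second-moment rules in Appendix~\ref{app:cells} follow Ref.~\cite{dalzell}. Bounding dimension by polynomial degree, and information by dimension, follows Refs.~\cite{farhi,nayak}. Lemma~\ref{lem:product} below is the multi-copy form of a theorem in Ref.~\cite{audenaert}.

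\section{Summary and discussion}\label{sec:summary}

We have determined the learning curve of a random brickwork circuit, within one logarithmic factor, for every width, depth and sample budget. Every class of $G$-gate states can be learned with mean fidelity $\exp[-\widetilde{O}(G/M)]$, and random circuits allow essentially nothing better. Sample-supported expressibility is thus a property of typical states, and it extends to low fidelity in the form of Eq.~\eqref{eq:law}.

Some gaps remain. We have removed the factor $\ln M$ at most dyadic budgets, but not at all of them. For architectures other than brickwork with $L\ll n$, Eq.~\eqref{eq:curve-general} reaches only exponents of order $L/\ln M$. The achievability concerns mean fidelity and uses a collective measurement with no efficiency guarantee, and we do not know whether single-copy measurements can match it when $M\ll G$.

The continuity of the gates is essential to the converse. Random Clifford gates have the same second moments as Haar gates, yet their output states can be learned from $O(n)$ copies at any depth~\cite{montanaro}. The learning curve for a discrete universal gate set is open.

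\appendix

\section{Second moments of the circuit response}\label{app:cells}

This appendix proves Lemma~\ref{lem:cells}.

\subsection{Placing the cells}

Take $m$ consecutive slabs of layers. Each slab consists of a buffer of $\ell\lceil5\ln(2b)\rceil$ layers followed by $\ell\lceil b/w\rceil$ active layers. Its height is at most $\ell(b/w+8\ln(2b))$, so the slabs fit by Eq.~\eqref{eq:fit}. Every qubit meets a gate in any $\ell$ consecutive layers. The active layers of a slab therefore contain at least $b$ sites on $V$, and we choose $b$ of them as its cell.

\subsection{Transfer rules}

For $X\subseteq[n]$, let $\hat{O}_X$ be the two-copy operator that acts as $\hat{I}/2$ on the two copies of each qubit in $X$, and as the swap on the two copies of every other qubit. Fix sets of sites $S$ and $S'$. At any stage of the circuit, let $\hat{\omega}$ be the skeleton average of the tensor product of the two partial outputs, with insertions at $S$ and at $S'$ respectively. Put $f(X)=\Tr(\hat{O}_X\hat{\omega})$. Initially $f(X)=2^{-|X|}$, and at the end
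\begin{eqnarray}
f(\emptyset)=\E\,|\braket{\psi_S}{\psi_{S'}}|^2.
\end{eqnarray}

A Haar gate on a pair $e$ projects two-copy operators on $e$ onto the span of the identity and the full swap. Matching traces against these two operators shows that the swap of a single qubit is sent to $2/5$ times their sum. Thus the gate leaves $f(X)$ unchanged unless $|X\cap e|=1$, in which case
\begin{eqnarray}
f(X)\longmapsto\tfrac45f(X\cup e)+\tfrac15f(X\setminus e).
\label{eq:gate-rule}
\end{eqnarray}

A site in $S\cap S'$ applies the same Pauli matrix to both copies and does not change $f$. A site on qubit $v$ that lies in exactly one of $S,S'$ applies a random Pauli matrix to one copy. This multiplies the three traceless terms of the swap $\frac12(\hat{I}\hat{I}+\hat{X}\hat{X}+\hat{Y}\hat{Y}+\hat{Z}\hat{Z})$ by $-1/3$. It therefore acts as
\begin{eqnarray}
(\mathsf{E}_vf)(X)=\tfrac43f(X\cup\{v\})-\tfrac13f(X).
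\label{eq:insert-rule}
\end{eqnarray}

Both rules fix constant functions and preserve the space $\cV=\{f:f([n])=0\}$. Both are contractions for the norm
\begin{eqnarray}
\norm{f}:=\max_X2^{|X|}|f(X)|,
\end{eqnarray}
because $\frac45\cdot\frac12+\frac15\cdot2=\frac45$ and $\frac43\cdot\frac12+\frac13=1$. The gate rule also fixes $4^{-|X|}$, and hence it fixes
\begin{eqnarray}
f_*(X):=\frac{4^{-|X|}-4^{-n}}{1-4^{-n}}.
\end{eqnarray}
This function lies in $\cV$ and satisfies $\norm{f_*}=f_*(\emptyset)=1$.

\subsection{Relaxation between insertions}

Let $\mathsf{T}$ be the map of $t\ge0$ consecutive layers without insertions. We claim that
\begin{eqnarray}
\norm{\mathsf{T}f-f(\emptyset)f_*}\le2\left(\tfrac45\right)^{\lfloor t/\ell\rfloor}\norm{f}
\qquad\text{for }f\in\cV.
\label{eq:relax}
\end{eqnarray}
The function $r=f-f(\emptyset)f_*$ has norm at most $2\norm{f}$. It vanishes at $\emptyset$ and $[n]$, and gates preserve this property. It suffices to show that $\ell$ layers contract any such function by $4/5$.

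After these layers, the value at $X$ is $\E\,r(X')$, where $X'$ is obtained by running the Markov rule in Eq.~\eqref{eq:gate-rule} from $X$ through the gates in reverse order. Let $X\ne\emptyset,[n]$. The chain stays at $X$ until it meets a gate with exactly one qubit in $X$, and connectivity guarantees such a gate. That step multiplies the expectation of $2^{-|X|}$ by $4/5$, and later steps do not increase it. Hence $|\E\,r(X')|\le\frac45\,2^{-|X|}\norm{r}$, which proves Eq.~\eqref{eq:relax}.

\subsection{The transfer map of one cell}

For sites $a,a'$ of a cell, let $\mathsf{K}_{a,a'}$ be the map of its active layers with $a$ inserted in one copy and $a'$ in the other. We first bound $\sum_{a,a'}\mathsf{K}_{a,a'}f_*$. The terms with $a=a'$ contribute $bf_*$.

For the remaining terms, order the sites by layer, breaking ties arbitrarily. For any set $V'$ of qubits, Eq.~\eqref{eq:insert-rule} gives
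\begin{eqnarray}
\sum_{v\in V'}(\mathsf{E}_vf_*)(X)=\frac{|X\cap V'|\,4^{-|X|}-|V'|\,4^{-n}}{1-4^{-n}}.
\label{eq:layer-sum}
\end{eqnarray}
Since $k2^{-k}\le1/2$ for all integers $k\ge0$, this function has norm at most one, however large $V'$ is. It lies in $\cV$, and its value at $\emptyset$ has modulus $|V'|/(4^n-1)$.

Fix the later site $a'$, and sum over the earlier site $a$ one layer at a time. The gates before $a$ fix $f_*$. By Eqs.~\eqref{eq:relax} and \eqref{eq:layer-sum}, the summed function just before the insertion at $a'$ has norm at most
\begin{eqnarray}
\frac{b}{4^n-1}+\sum_{t\ge0}2\left(\tfrac45\right)^{\lfloor t/\ell\rfloor}\le1+10\ell,
\end{eqnarray}
where we used $b\le2^n$. All later maps are contractions. Summing over $a'$ and over the two orders gives
\begin{eqnarray}
\Bigl\lVert\sum_{a,a'}\mathsf{K}_{a,a'}f_*\Bigr\rVert\le b+2b(1+10\ell).
\end{eqnarray}

Now let any $f\in\cV$ enter the slab. By Eq.~\eqref{eq:relax}, the buffer turns it into $f(\emptyset)f_*$ plus a remainder of norm at most $\norm{f}/b$. The $b^2$ maps $\mathsf{K}_{a,a'}$ send this remainder to functions of total norm at most $b\norm{f}$. The summed map of the whole slab therefore has norm at most $4b+20\ell b\le24\ell b$ on $\cV$.

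Finally, let $|A|=j\ge1$ and write $\Tr\hat{\Gamma}_A^2=\sum_{S,S'\in\cT_A}|\braket{\psi_S}{\psi_{S'}}|^2$. This sum runs independently over one pair $(a,a')$ for each cell in $A$, and all other layers act as contractions. The initial function is the constant $2^{-n}$ plus an element of $\cV$ of norm at most one. Hence
\begin{eqnarray}
\E\Tr\hat{\Gamma}_A^2\le b^{2j}2^{-n}+(24\ell b)^j\le(25\ell b)^j,
\end{eqnarray}
because $b^j\le2^n$. This proves Lemma~\ref{lem:cells}.

\section{The exponential converse}\label{app:converse}

This appendix proves Lemma~\ref{lem:converse}. We use Bonami's inequality~\cite{odonnell}: a polynomial $u$ that is homogeneous of degree $j$ in distinct uniform signs satisfies
\begin{eqnarray}
\left(\E|u|^{2p}\right)^{1/p}\le(2p-1)^j\,\E|u|^2\qquad\text{for real }p\ge1.
\label{eq:bonami}
\end{eqnarray}
Complex coefficients are allowed, because the noise operator in its proof has a nonnegative kernel.

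Let $h_2$ be the binary entropy in nats. Fix the constants
\begin{eqnarray}
\eta=900^{-12},\qquad\Lambda=\frac{\Lambda_0}{\eta},\qquad\gamma=\frac{\eta}{2e^2\Lambda},
\end{eqnarray}
and an integer $\kappa$ with $4^\kappa\ge2e^7\Lambda/\eta$. Choose $c_1$ so that $c_1\le\gamma/6$, $\kappa c_1\le1/2$ and $h_2(\kappa c_1)\le\gamma$. Since $b\ge1/c_1$, the number $p:=\gamma b$ is at least one.

Hide rotations with $q=1/b$ at all sites of the cells. For a random number $\xi$, write $\norm{\xi}_{L^2}$ for its root mean square over the skeleton, the signs and the measurement outcome.

\subsection{Reduction to multilinear terms}

Let $\Pi_i$ act on functions of $g$ by keeping the Fourier terms with $|S\cap B_i|=1$. These projections commute, and we put $\Pi_A=\prod_{i\in A}\Pi_i$. Under the Fourier weights of Eq.~\eqref{eq:fourier}, the events $|S\cap B_i|=1$ are independent, each with probability $\beta=(1-1/b)^{b-1}\ge1/e$.

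Split $\psi(g)$ according to whether at least $m/6$ of these events occur. By Parseval's identity and Hoeffding's inequality, the part in which fewer occur has mean squared norm at most $e^{-2m(1/e-1/6)^2}\le e^{-m/13}$. The other part is
\begin{eqnarray}
\sum_{|A'|\ge m/6}\Pi_{A'}\prod_{i\notin A'}(1-\Pi_i)\,\psi.
\end{eqnarray}
Expanding the products gives at most $3^m$ terms $\pm\Pi_A\psi$, each with $|A|\ge m/6$. Therefore
\begin{eqnarray}
\norm{\braket{\phi}{\psi(g)}}_{L^2}\le e^{-m/26}+3^m\max_{|A|\ge m/6}\norm{\braket{\phi}{(\Pi_A\psi)(g)}}_{L^2}.
\label{eq:incl-excl}
\end{eqnarray}

Fix $A$ with $j=|A|\ge m/6$, and absorb the rotations in the cells outside $A$ into their gates. The modified skeleton has the original distribution, so Eq.~\eqref{eq:resolved} applies to it. From now on, $g$ denotes the remaining $jb$ signs, and $\psi_S$ and $\hat{\Gamma}_A$ refer to the modified skeleton. We have
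\begin{eqnarray}
\ket{(\Pi_A\psi)(g)}=(\beta/b)^{j/2}\sum_{S\in\cT_A}g^S\ket{\psi_S}.
\end{eqnarray}

\subsection{Removing the large eigenvalues}

Let $\hat{Q}$ project onto the eigenspaces of $\hat{\Gamma}_A$ with eigenvalue at most $\Lambda^j$. Parseval's identity and Eq.~\eqref{eq:resolved} give
\begin{eqnarray}
\E\bigl\lVert(\hat{I}-\hat{Q})\Pi_A\psi\bigr\rVert^2
\le\frac{\E\Tr(\hat{I}-\hat{Q})\hat{\Gamma}_A}{b^j}
\le\frac{\E\Tr\hat{\Gamma}_A^2}{(\Lambda b)^j}\le\eta^j.
\label{eq:large-eig}
\end{eqnarray}

For the rest, condition on the modified skeleton. For a fixed unit vector $\chi$, put $u_\chi(g)=\bra{\chi}\hat{Q}\ket{(\Pi_A\psi)(g)}$. This polynomial is homogeneous of degree $j$ and has at most $b^j$ terms. It satisfies $\E_g|u_\chi|^2\le b^{-j}\bra{\chi}\hat{Q}\hat{\Gamma}_A\hat{Q}\ket{\chi}\le(\Lambda/b)^j$. The Cauchy--Schwarz inequality and Eq.~\eqref{eq:bonami} then yield
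\begin{eqnarray}
\max_g|u_\chi(g)|^2\le\Lambda^j,
\qquad
\left(\E_g|u_\chi|^{2p}\right)^{1/p}\le(2\gamma\Lambda)^j.
\label{eq:u-bounds}
\end{eqnarray}

\subsection{The copies lie near a small subspace}

Let $\psi^{(k)}(g)$ be the part of $\psi(g)$ of degree $k$ in the $jb$ signs, and put $\zeta(g)=\sum_k2^k\lVert\psi^{(k)}(g)\rVert$. By the Cauchy--Schwarz inequality and Parseval's identity,
\begin{eqnarray}
\E_g\zeta^2\le2\sum_k8^k\,\E_g\lVert\psi^{(k)}\rVert^2=2(1+7/b)^{jb}\le2e^{7j}.
\end{eqnarray}

Expand $\Psi(g)=\psi(g)^{\otimes M}$ into terms $\psi^{(k_1)}\otimes\cdots\otimes\psi^{(k_M)}$. The terms with $k_1+\cdots+k_M\le M\kappa j$ sum to a vector-valued polynomial of degree at most $M\kappa j$. Let $\hat{R}$ project onto the span of its Fourier coefficients. This projector does not depend on $g$. Since $M\kappa/b\le\kappa c_1\le1/2$,
\begin{eqnarray}
\Tr\hat{R}\le\sum_{k\le M\kappa j}\binom{jb}{k}\le e^{jb\,h_2(M\kappa/b)}\le e^{pj}.
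\label{eq:rank}
\end{eqnarray}

The other terms have total norm at most $(2^{-\kappa j}\zeta)^M$. Hence $\lVert(\hat{I}-\hat{R})\Psi\rVert\le\min\{1,(2^{-\kappa j}\zeta)^M\}\le2^{-\kappa j}\zeta$, and
\begin{eqnarray}
\E_g\lVert(\hat{I}-\hat{R})\Psi\rVert^2\le2e^{7j}4^{-\kappa j}\le(\eta/\Lambda)^j.
\label{eq:outside}
\end{eqnarray}

\subsection{Bounding an arbitrary measurement}

Given advice $z=z(g)$, the learner measures a POVM $\{\hat{E}_{z,y}\}_y$ and outputs $\phi_{z,y}$. Write $u_{z,y}$ for the polynomial $u_\chi$ with $\chi=\phi_{z,y}$. The probability of outcome $y$ is at most $2\pi_1(y|g)+2\pi_2(y|g)$, where
\begin{eqnarray}
\pi_1(y|g)=\bigl\lVert\hat{E}_{z(g),y}^{1/2}\hat{R}\Psi(g)\bigr\rVert^2,
\qquad
\pi_2(y|g)=\bigl\lVert\hat{E}_{z(g),y}^{1/2}(\hat{I}-\hat{R})\Psi(g)\bigr\rVert^2.
\end{eqnarray}
Equations~\eqref{eq:u-bounds} and \eqref{eq:outside} give $\E_g\sum_y\pi_2|u_{z(g),y}|^2\le\eta^j$.

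For the first part, we have $\sum_y\pi_1(y|g)\le1$ and $\pi_1(y|g)\le\Tr(\hat{E}_{z(g),y}\hat{R})$. We apply H\"older's inequality and then sum over all possible advice:
\begin{eqnarray}
\E_g\sum_y\pi_1|u_{z(g),y}|^2
&\le&\Bigl(\E_g\sum_y\pi_1|u_{z(g),y}|^{2p}\Bigr)^{1/p}\nonumber\\
&\le&\Bigl(\sum_{z,y}\Tr(\hat{E}_{z,y}\hat{R})\,\E_g|u_{z,y}|^{2p}\Bigr)^{1/p}\nonumber\\
&\le&\bigl(|\cZ|\Tr\hat{R}\bigr)^{1/p}(2\gamma\Lambda)^j\;\le\;(2e^2\gamma\Lambda)^j=\eta^j.
\end{eqnarray}
The last line uses Eqs.~\eqref{eq:u-bounds} and \eqref{eq:rank}, together with $\ln|\cZ|\le c_1mb\le pj$.

The mean of $|u_\phi|^2$ is thus at most $4\eta^j$ for every skeleton. Together with Eq.~\eqref{eq:large-eig}, this bounds the maximum in Eq.~\eqref{eq:incl-excl} by $3\eta^{m/12}=3\cdot900^{-m}$. Consequently,
\begin{eqnarray}
\norm{\braket{\phi}{\psi}}_{L^2}\le e^{-m/26}+100^{-m}\le\left(e^{-1/26}+\tfrac1{100}\right)^m\le e^{-m/40}.
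\end{eqnarray}
Squaring proves Lemma~\ref{lem:converse}.

\section{High accuracy and independent blocks}\label{app:local}

\subsection{Proof of Lemma~\ref{lem:local}}

Put $\Lambda=16\Lambda_0/\delta$ and $b_0=256\Lambda/\delta$. Choose $0<\alpha\le\delta/128$ with $h_2(\alpha)\le\delta/(256\Lambda)$. Set
\begin{eqnarray}
q=\frac{\alpha}{\max\{b,M\}},\qquad k=bq=\alpha\min\{1,b/M\}.
\end{eqnarray}
Let $\hat{\Gamma}=\sum_a\proj{\psi_{\{a\}}}$. Within the spectral subspace of $\hat{\Gamma}$ for eigenvalues at most $\Lambda$, take the vectors orthogonal to $\psi_\emptyset$, and let $\hat{Q}$ project onto them. The orthogonality condition removes at most one dimension, so
\begin{eqnarray}
\hat{Q}\hat{\Gamma}\hat{Q}\le\Lambda\hat{I},
\qquad
\Tr\hat{Q}\hat{\Gamma}\ge b-\frac{\Tr\hat{\Gamma}^2}{\Lambda}-\Lambda.
\end{eqnarray}
Put $v(g)=\sum_ag_a\hat{Q}\psi_{\{a\}}$, and let $r(g)$ be the part of $\psi(g)$ of degree at least two. Then
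\begin{eqnarray}
\hat{Q}\psi(g)=\sqrt{q(1-q)^{b-1}}\,v(g)+\hat{Q}r(g).
\label{eq:linearize}
\end{eqnarray}
Let $\chi$ be a unit vector, determined by the skeleton and the outcome, whose span contains $\hat{Q}\phi$. We establish three estimates.

\emph{The linear term is large.} By Markov's inequality, $\Tr\hat{\Gamma}^2\le\Lambda b/4$ except with probability $\delta/4$. For such a skeleton, $\norm{v}^2$ has mean $\Tr\hat{Q}\hat{\Gamma}\ge b/2$ and variance at most $2\Tr(\hat{Q}\hat{\Gamma}\hat{Q})^2\le2\Lambda b$. Chebyshev's inequality then gives $\norm{v}^2\ge b/4$, except with further probability $32\Lambda/b\le\delta/4$.

\emph{The learner misses its direction.} Fix the skeleton and let $Y$ be the outcome. Flipping one sign changes $\psi(g)$ to a state whose overlap with it has modulus at least $\cos2\sigma=1-2q$. For $M$ copies the overlap is at least $1-2Mq$. Independence of the signs and Holevo's bound~\cite{holevo} give
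\begin{eqnarray}
I(g;Y)\le\sum_aI(g_a;Y\,|\,g_{-a})\le b\,h_2(Mq)\le b\,h_2(\alpha).
\end{eqnarray}

For fixed $\chi$, the number $\braket{\chi}{v}$ is a signed sum whose coefficients have squared norm at most $\Lambda$. Hence $\E_g\exp(|\braket{\chi}{v}|^2/4\Lambda)\le\sqrt2$. For real coefficients this is the standard sub-Gaussian estimate, and the complex case follows by convexity. The variational formula for relative entropy now gives, under the joint law of $g$ and $Y$,
\begin{eqnarray}
\E|\braket{\chi}{v}|^2\le4\Lambda\left[I(g;Y)+1\right].
\end{eqnarray}
So $|\braket{\chi}{v}|^2\le b/8$, except with probability $32\Lambda[h_2(\alpha)+1/b]\le\delta/4$.

\emph{The remainder is small.} Parseval's identity gives $\E\norm{r}^2\le k^2/2$. Thus $\norm{r}^2\le k/64$, except with probability $32k\le\delta/4$.

All three estimates hold with probability at least $1-\delta$. In that case $v$ has squared distance at least $b/8$ from the span of $\chi$. Since $(1-q)^{b-1}\ge1/2$, Eq.~\eqref{eq:linearize} puts $\hat{Q}\psi(g)$ at distance at least $\sqrt{k}/4-\sqrt{k}/8$ from that span. Because $\hat{Q}$ is a contraction, $\psi(g)$ is at least as far from the span of $\phi$. Hence $1-|\braket{\phi}{\psi(g)}|^2\ge k/64$, and the lemma follows with $c_2=\alpha/65$.

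\subsection{A product rule}

\begin{lemma}[Independent blocks]\label{lem:product}
Let $\psi_1,\ldots,\psi_s$ be independent random pure states with optimal mean fidelities $F_i(M)$. The optimal mean fidelity for $\psi_1\otimes\cdots\otimes\psi_s$ is at most $\prod_iF_i(M)$.
\end{lemma}

\begin{proof}---By induction, take $s=2$. Define the linear maps $\Phi_i(\hat{\omega})=\E[\bra{\psi_i}\hat{\omega}\ket{\psi_i}\,\proj{\psi_i}^{\otimes M}]$. A learner for $\psi_i$ has mean fidelity $\sum_y\Tr[\hat{E}_y\Phi_i(\proj{\phi_y})]$. Duality for optimal measurements~\cite{yuen}, applied to increasingly fine finite nets of outputs, gives
\begin{eqnarray}
F_i(M)=\inf\{\Tr\hat{Y}_i:\ \hat{Y}_i\ge\Phi_i(\hat{\omega})\text{ for all states }\hat{\omega}\}.
\end{eqnarray}
Take feasible $\hat{Y}_1,\hat{Y}_2$ and any joint state $\hat{\omega}$. The partial matrix element $\bra{\psi_1}\hat{\omega}\ket{\psi_1}$ is a positive operator on the second system. Therefore
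\begin{eqnarray}
(\Phi_1\otimes\Phi_2)(\hat{\omega})
=\E\left[\proj{\psi_1}^{\otimes M}\otimes\Phi_2(\bra{\psi_1}\hat{\omega}\ket{\psi_1})\right]
\le\Phi_1(\Tr_2\hat{\omega})\otimes\hat{Y}_2\le\hat{Y}_1\otimes\hat{Y}_2.
\end{eqnarray}
Every joint learner thus has mean fidelity at most $\Tr\hat{Y}_1\Tr\hat{Y}_2$.
\end{proof}

\section{From resolved cells to the learning and approximation curves}\label{app:assembly}

\subsection{Proof of Theorem~\ref{thm:curve}}

The upper bound follows from Corollary~\ref{cor:occam} and from $\lambda(M)\le\ln[(M+2^n)/(M+1)]\le\min\{2^n/M,n\}$. For the lower bound, constants may depend on $\ell$. We take $\Lambda_0=25\ell$ and $\delta=1/2$ in the lemmas, and we let $L_0$ be a sufficiently large universal constant.

\emph{The first layer.} Suppose that the first nonempty layer has $G_1$ gates, and reveal all later gates. Up to a known unitary, the unknown state is a product of $G_1$ Haar states of dimension four. Equation~\eqref{eq:haar} and Lemma~\ref{lem:product} give
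\begin{eqnarray}
\lambda(M)\ge G_1\ln\frac{M+4}{M+1}\ge\frac{G_1}{2M}.
\label{eq:first-layer}
\end{eqnarray}
This proves part (i) for $L<L_0$, since then $G\le L_0G_1$.

\emph{Two layouts.} In the remaining cases we use $s$ sets $V_1,\ldots,V_s$ of $w$ qubits each.
\begin{enumerate}
\item[(a)] In the setting of part (ii), take $s=1$ and $w=n$. This includes brickwork circuits with $L\ge L_0$ and $n\le3L$.
\item[(b)] For brickwork circuits with $L\ge L_0$ and $n>3L$, take $s=\lfloor n/3L\rfloor$ disjoint intervals of $3L$ qubits, and let $V_i$ be the middle third of interval $i$. Then $w=L$ and $sw\ge n/6$.
\end{enumerate}
In both layouts, $L\ge16\ell\ln(wL)$.

The intervals of layout (b) are independent in the following sense. Let $\hat{W}_t$ be the product of the first $t$ skeleton layers. For a site $a$ in layer $t$, put $\hat{P}'_a=\hat{W}_t^\dagger\hat{P}_a\hat{W}_t$. Then
\begin{eqnarray}
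\hat{W}_L^\dagger\ket{\psi(g)}=\prod_ae^{i\sigma g_a\hat{P}'_a}\ket{0^n},
\label{eq:heisenberg}
\end{eqnarray}
with later sites to the left. If $a$ lies on $V_i$, its backward light cone stays within interval $i$. Thus $\hat{P}'_a$ acts only on that interval and depends only on the part of the skeleton inside it.

The vectors $\hat{W}_L^\dagger\psi(g)$ and $\hat{W}_L^\dagger\psi_S$ are therefore tensor products over the intervals, and $\Tr\hat{\Gamma}_A^2$ is a product of independent factors. In particular, a union of $\Lambda_0$-resolved families, one on each $V_i$, is again $\Lambda_0$-resolved.

Put $\nu=\min\{n,L\}$ and
\begin{eqnarray}
r(b):=\min\left\{\frac{wL}{2\ell b},\frac{\nu}{16\ell\ln(2b)}\right\},
\qquad
x:=\min\left\{\frac{wL}{M},\frac{2^n}{M},\frac{\nu}{\ln(M+1)}\right\}.
\label{eq:r-x}
\end{eqnarray}
If $r(b)\ge1$, then $m=\lfloor r(b)\rfloor$ satisfies Eq.~\eqref{eq:fit}. Lemma~\ref{lem:cells} then supplies $s\lfloor r(b)\rfloor$ resolved cells of size $b$ in total.

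It suffices to prove $\lambda(M)\ge csx$. In layout (a), this implies Eq.~\eqref{eq:curve-general}, and it implies Eq.~\eqref{eq:curve} when $n\le3L$. In layout (b), we have $\nu=L$ and $2^n\ge L^2$, so $sx\ge\frac16\min\{nL/M,\,n/\ln(M+1)\}$.

\emph{At least one large cell fits.} Let $b=\lceil M/c_1\rceil$. Then $r(b)\ge c_3x$ for a constant $c_3>0$. If $r(b)\ge1$, Lemma~\ref{lem:converse} without advice gives
\begin{eqnarray}
\lambda(M)\ge\frac{s\lfloor r(b)\rfloor}{20}\ge\frac{c_3sx}{40}.
\end{eqnarray}

\emph{The remaining case.} If $r(b)<1$, then $x<1/c_3$. By Lemma~\ref{lem:cells}, each $V_i$ carries one resolved cell of size
\begin{eqnarray}
b'=\left\lfloor\min\left\{\frac{wL}{2\ell},2^n\right\}\right\rfloor\ge\frac{Mx}{4\ell}.
\label{eq:one-cell}
\end{eqnarray}
It follows that $\min\{1,b'/M\}\ge c_4x$ for a constant $c_4>0$.

If $b'<b_0$, we are in layout (a), because $L_0$ is large. Then $s=1$ and $x\le4\ell b_0/M$, so Eq.~\eqref{eq:first-layer} suffices.

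If $b'\ge b_0$, hide rotations in these $s$ cells with the angle of Lemma~\ref{lem:local}, and reveal the skeleton. Let $F_i$ be the optimal mean fidelity, given the skeleton, when only cell $i$ carries rotations. Lemma~\ref{lem:local} gives $\E F_i\le1-c_2c_4x/2$. When $s>1$, Eq.~\eqref{eq:heisenberg} shows that $F_i$ depends only on the skeleton in interval $i$, so the $F_i$ are independent. Applying Lemma~\ref{lem:product} for each skeleton, we obtain
\begin{eqnarray}
F(M)\le\E\prod_iF_i=\prod_i\E F_i\le e^{-c_2c_4sx/2}.
\end{eqnarray}
This completes the proof.

\subsection{Proof of Eq.~\eqref{eq:intro} and Corollary~\ref{cor:law}}

If $M\ge L\ln(L+1)$, then $M/\ln(M+1)\ge L/2$, and so $G/M\le n/\ln(M+1)$. For $G\le2^n$, Theorem~\ref{thm:curve} then gives Eq.~\eqref{eq:intro}. For smaller $M$, monotonicity of $\lambda$ and $G\ge nL/4$ give $\lambda(M)\ge c'n/\ln(L+1)$ for a constant $c'>0$. A target with $\ln(1/F)<c'n/\ln(L+1)$ can therefore be reached only in the range of Eq.~\eqref{eq:intro}. Solving its two inequalities for $M$ proves part (i).

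For part (ii), apply Lemma~\ref{lem:local} with the given $\delta$ to the cell of Eq.~\eqref{eq:one-cell} with $w=n$. Its size is at least $\min\{G,2^n\}/(2\ell)$, and it exceeds $b_0$ for large $n$. Success with probability greater than $\delta$ requires $\eps^2>c_2\min\{1,b'/M\}$. For $\eps^2\le c_2$, this forces $M>c_2b'/\eps^2$.

\subsection{Proof of Theorem~\ref{thm:approx}}

Use layout (a) or (b) with $\ell=2$ and $b=\lceil50L\ln L\rceil$. For large $L_0$ we have $\ln(2b)\le2\ln L$, and Eq.~\eqref{eq:r-x} gives $r(b)=wL/(4b)$. If $r(b)<1$, we are in layout (a) and $n\le201\ln L$. The claimed bound then exceeds one when $c$ is small. Otherwise there are $m=s\lfloor r(b)\rfloor$ resolved cells, with
\begin{eqnarray}
mb\ge\frac{nL}{48}\ge\frac{G}{24},\qquad m\ge\frac{n}{2500\ln L}.
\end{eqnarray}

Let $\xi=1/(2G')$, and choose a $\xi$-net of $U(4)$ in operator norm with at most $(3/\xi)^{32}$ elements. Let $\cZ$ be the list of all circuits with $G'$ gates from this net on arbitrary pairs. Since $n\le G$,
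\begin{eqnarray}
\ln|\cZ|\le G'\left[2\ln n+32\ln(6G')\right]\le c_1mb
\end{eqnarray}
whenever $G'\le cG/\ln G$ with $c$ small enough.

Given $\psi$, start from a circuit with $G'$ gates that maximizes the overlap with $\psi$, padding with identities if necessary. With all other gates fixed, the overlap has the form $\Tr(\hat{A}\hat{V})$ as a function of one gate $\hat{V}$. Its largest modulus over unitaries is $\lVert\hat{A}\rVert_1$, and a net point within $\xi$ of a maximizer attains at least $(1-\xi)\lVert\hat{A}\rVert_1$. Replacing the gates one at a time retains a fraction $(1-\xi)^{G'}\ge1/2$ of the overlap. Some circuit in $\cZ$ therefore has fidelity at least $[1-d_{G'}(\psi)^2]/4$.

Give the best circuit in $\cZ$ as advice to a learner that ignores its single copy and outputs the state prepared by that circuit. Since $c_1b\ge1$ for large $L_0$, Lemma~\ref{lem:converse} gives $\E[1-d_{G'}(\psi)^2]\le4e^{-m/20}$. This proves the theorem.

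\begin{thebibliography}{99}

\bibitem{sim} S. Sim, P. D. Johnson, and A. Aspuru-Guzik, Expressibility and entangling capability of parameterized quantum circuits for hybrid quantum-classical algorithms, Adv. Quantum Technol. \textbf{2}, 1900070 (2019).

\bibitem{zhao} H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang, and M. C. Caro, Learning quantum states and unitaries of bounded gate complexity, PRX Quantum \textbf{5}, 040306 (2024).

\bibitem{bang} J. Bang, K. Cho, and J. Jae, Quantum Occam learning: Sample-supported expressibility for circuit-based quantum learning, arXiv:2606.12211.

\bibitem{hayashi} M. Hayashi, Asymptotic estimation theory for a finite-dimensional pure state model, J. Phys. A \textbf{31}, 4633 (1998).

\bibitem{renyi} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel, On quantum R\'enyi entropies: A new generalization and some properties, J. Math. Phys. \textbf{54}, 122203 (2013).

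\bibitem{tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. \textbf{12}, 389 (2012).

\bibitem{fefferman} B. Fefferman, S. Ghosh, M. Sinha, and H. Yuen, The hardness of learning quantum circuits and its cryptographic applications, arXiv:2504.15343.

\bibitem{arunachalam} S. Arunachalam, Q. Huang, and M. Sinha, Learning random quantum circuits and the emergence of pseudorandomness, arXiv:2609.39821.

\bibitem{nietner} A. Nietner \emph{et al.}, On the average-case complexity of learning output distributions of quantum circuits, arXiv:2305.05765.

\bibitem{herasymenko} Y. Herasymenko, J. Lin, P. Verduyn Lunel, and D. Grinko, Approximate cloning of structured pure states, arXiv:2610.06723.

\bibitem{bhh} F. G. S. L. Brand\~ao, A. W. Harrow, and M. Horodecki, Local random quantum circuits are approximate polynomial-designs, Commun. Math. Phys. \textbf{346}, 397 (2016).

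\bibitem{chen} C.-F. Chen, J. Haah, J. Haferkamp, Y. Liu, T. Metger, and X. Tan, Incompressibility and spectral gaps of random circuits, arXiv:2406.07478.

\bibitem{schuster} T. Schuster, J. Haferkamp, and H.-Y. Huang, Random unitaries in extremely low depth, arXiv:2407.07754.

\bibitem{baer} T. Baer and J. Haah, Random unitary circuits with constant spectral gap, arXiv:2607.20919.

\bibitem{haferkamp} J. Haferkamp, P. Faist, N. B. T. Kothakonda, J. Eisert, and N. Yunger Halpern, Linear growth of quantum circuit complexity, Nat. Phys. \textbf{18}, 528 (2022).

\bibitem{li} Z. Li, One gate at a time: Complexity growth in random quantum circuits, arXiv:2609.17457.

\bibitem{berta} M. Berta, P. J. Coles, and S. Wehner, Entanglement-assisted guessing of complementary measurement outcomes, Phys. Rev. A \textbf{90}, 062127 (2014).

\bibitem{yang} Y. Yang and A. Barron, Information-theoretic determination of minimax rates of convergence, Ann. Statist. \textbf{27}, 1564 (1999).

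\bibitem{copw} S. Chen, R. O'Donnell, A. Pelecanos, and J. Wright, Online shadow tomography matching the classical bounds, arXiv:2607.29686.

\bibitem{harrow} A. W. Harrow and A. Winter, How many copies are needed for state discrimination?, IEEE Trans. Inf. Theory \textbf{58}, 1 (2012).

\bibitem{grewal} S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, Pretty good shadow tomography, arXiv:2610.06781.

\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation} (Springer, 2009).

\bibitem{dalzell} A. M. Dalzell, N. Hunter-Jones, and F. G. S. L. Brand\~ao, Random quantum circuits anticoncentrate in log depth, PRX Quantum \textbf{3}, 010333 (2022); Random quantum circuits transform local noise into global white noise, arXiv:2111.14907.

\bibitem{farhi} E. Farhi, J. Goldstone, S. Gutmann, and M. Sipser, Bound on the number of functions that can be distinguished with $k$ quantum queries, Phys. Rev. A \textbf{60}, 4331 (1999).

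\bibitem{nayak} A. Nayak, Optimal lower bounds for quantum automata and random access codes, in \emph{Proc. 40th FOCS} (1999), p.~369.

\bibitem{audenaert} K. M. R. Audenaert, C. A. Fuchs, C. King, and A. Winter, Multiplicativity of accessible fidelity and quantumness for sets of quantum states, Quantum Inf. Comput. \textbf{4}, 1 (2004).

\bibitem{montanaro} A. Montanaro, Learning stabilizer states by Bell sampling, arXiv:1707.04012.

\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions} (Cambridge University Press, 2014), Chaps.~9 and 10.

\bibitem{holevo} A. S. Holevo, Bounds for the quantity of information transmitted by a quantum communication channel, Probl. Inf. Transm. \textbf{9}, 177 (1973).

\bibitem{yuen} H. P. Yuen, R. S. Kennedy, and M. Lax, Optimum testing of multiple hypotheses in quantum detection theory, IEEE Trans. Inf. Theory \textbf{21}, 125 (1975).

\end{thebibliography}

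\end{document}
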